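# Counting Cournot prices in nonsmooth quasiconcave oligopoly with convex costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Cournot markets with one good, $n$ firms, convex costs, finite capacities and a continuous decreasing inverse demand, in which each firm solves a quasiconcave program at every positive unit cost. No differentiability is assumed, and such a market may have a continuum of equilibrium prices. We prove that the number of equilibrium prices, averaged over a unit tax between zero and the choke price, is at most $40n+1$. The linear order is optimal. Averaged over independent unit costs that are uniform on the same range, the number of prices at which all firms produce is at most $2n-1$, and this constant is best possible. For almost every vector of unit costs, the equilibrium prices are finite and odd in number, respond differentiably to costs, and are locally constant at kinks of demand. Without quasiconcavity, finiteness can fail on an open set of costs.

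**Keywords:** quasiconcave programming, Cournot oligopoly, kinked demand, number of equilibria, sensitivity analysis

**Mathematics Subject Classifications 2020:** 90C31; 91B54; 49J52

## 1 Introduction

Arrow and Enthoven [2] showed how much of Kuhn–Tucker theory survives when concavity is weakened to quasiconcavity. Tanaka [17] studied their conditions for locally Lipschitz functions by means of the Clarke subdifferential. He observed that the kink of a Rawlsian objective can stabilize a solution, and he proposed sensitivity analysis in oligopoly as a further use of the theory.

In an oligopoly the programs of the firms are coupled. Quasiconcavity ensures that an equilibrium exists, but sensitivity analysis also needs the equilibrium prices to be isolated, and it is of little use unless they are few.

Most results on this question are conditions for uniqueness. Szidarovszky and Yakowitz [16] treat concave demand with convex costs. Kolstad and Mathiesen [10] give an index criterion for smooth markets with nondegenerate equilibria, and other conditions are found in Gaudet and Salant [8] and Ewerhart [7]. For smooth data one can obtain generic finiteness from Sard's theorem in the manner of Debreu [6]. Páscoa and Werlang [12] extend that approach to a class of nonsmooth exchange economies. It does not carry over directly to oligopoly, where the kinked demand curve of Sweezy [15] yields continua of equilibrium outputs for open sets of costs. Quantitative results exist for smooth exchange economies (Balasko [3]) and for random finite games (McLennan [11]).

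In this paper we show that, for convex costs, quasiconcavity of the firms' programs bounds the mean number of Cournot prices in terms of the number of firms alone. Theorem 1 gives the optimal order for a common tax. Theorem 2 gives the optimal constant for individual costs when all firms produce. We know of no earlier bounds of this kind, even for smooth markets. Theorem 3 dispenses with quasiconcavity when marginal costs are Lipschitz and there are no capacities. Theorem 4 is the resulting sensitivity analysis.

We use the backward reply of Selten [14] and the monotonicity of total output (Roberts and Sonnenschein [13], Amir and Lambson [1]). Counting roots by variation is due to Banach [4], and counting them through the set where a function is small goes back to Kac [9].

As to notation, $\mathbf 1=(1,\dots,1)$, $x^+=\max\{x,0\}$, and $|A|$ is the Lebesgue measure of a set $A$. One-sided derivatives are written $f'(z-)$ and $f'(z+)$. A function is *locally semiconcave* if it is locally a concave function plus a quadratic.

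## 2 Optimality conditions for the firms' problems

There are $n\ge2$ firms. If its rivals produce $y\ge0$ and its unit cost is $c_i>0$, firm $i$ solves

$$
\text{(P}_i\text{)}\qquad
\begin{aligned}
&\text{maximize} && \varphi_i(q;y)-c_iq,\qquad \varphi_i(q;y)\equiv qP(q+y)-C_i(q),\\
&\text{subject to} && 0\le q\le K_i,
\end{aligned}
$$

where $0<K_i<\infty$. Except in Section 4, we assume the following.

**(A1)** $P:\mathbb R_+\to\mathbb R_+$ is continuous and is strictly decreasing where it is positive. The choke price $\bar p\equiv P(0)$ is positive.

**(A2)** $C_i$ is continuous, convex and nondecreasing on $[0,K_i]$, and $C_i(0)=0$.

**(A3)** The objective of (P$_i$) is quasiconcave in $q$ for every $y\ge0$ and $c_i>0$.

We put $C_i'(0-)=-\infty$, $C_i'(K_i+)=+\infty$, and $C_i'(z-)=+\infty$ for $z>K_i$.

**Remark.** If $P$ vanishes at a finite output, large capacities are no restriction. Assumption (A3) is preserved by taking the minimum of finitely many demand curves, so it covers the corresponding max-min objectives of Rawlsian type.

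**Definition 1.** A solution of (P$_i$) is a *best reply* to $y$. A vector $(q_1,\dots,q_n)$ with *total* $Q=\sum q_i$ is an *equilibrium* at $c$ if each $q_i$ is a best reply to $Q-q_i$. Let $N(c)$ be the number of equilibrium totals, and let $N^+(c)$ be the number of totals of equilibria with all $q_i>0$.

Let
$$J\equiv\{Q>0\mid P(Q)>\min_iC_i'(0+)\}.$$
Equilibrium profits are nonnegative, so every positive equilibrium total lies in the open interval $J$. Hence $N$ and $N^+$ also count equilibrium prices. The equilibrium correspondence has a closed graph, so both are Borel functions.

**Lemma 1** *If $a<b$ and $\varphi_i(a;y)<\varphi_i(b;y)$, then $\varphi_i(\cdot\,;y)$ is concave on $[0,a]$. If its left derivative at $b$ is positive, it is concave on $[0,b]$.*

*Proof.* For small $c_0>0$, the quasiconcave function $\varphi_i-c_0q$ is larger at $b$ than at $a$, so it is nondecreasing on $[0,a]$. Every chord of $\varphi_i$ over a subinterval of $[0,a]$ therefore has a slope $c>0$. By (A3) for this $c$, the graph lies above the chord. The second assertion follows by letting $a\uparrow b$. ■

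**Lemma 2** *$P$ is locally semiconcave on $J$.*

*Proof.* Let $Q\in J$ and $P(Q)>C_i'(0+)$. Uniformly for $|y-Q|\le\eta$,
$$\varphi_i(2\eta;y)-\varphi_i(\eta;y)=\eta\,\bigl(P(Q)-C_i'(0+)+o(1)\bigr)\qquad(\eta\downarrow0).$$
Fix a small $\eta$. By Lemma 1, $Z\mapsto(Z-y)P(Z)-C_i(Z-y)$ is concave on $[y,y+\eta]$. Averaging over $y\in[Q-2\eta/3,\,Q-\eta/3]$ shows that
$$(Z-Q+\eta/2)\,P(Z)-\bar C(Z)$$
is concave for $|Z-Q|\le\eta/3$. Here $\bar C$ is a moving average of a Lipschitz function, so it has a Lipschitz derivative. The factor $Z-Q+\eta/2$ is smooth and positive, and the claim follows. ■

Thus the slopes $\sigma_\pm(Q)\equiv-P'(Q\pm)$ exist on $J$ and satisfy $0\le\sigma_-\le\sigma_+$. They differ only at countably many *kinks*. Both $\sigma_\pm(Z)$ tend to $\sigma_-(Q)$ as $Z\uparrow Q$, and to $\sigma_+(Q)$ as $Z\downarrow Q$. The Clarke subdifferential of $P$ is $[-\sigma_+,-\sigma_-]$, and the generalized Kuhn–Tucker condition takes the following form.

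**Lemma 3** *Let $Q\in J$ and $0\le q\le\min\{Q,K_i\}$. Then $q$ is a best reply to $Q-q$ if and only if*
$$P(Q)-q\sigma_+(Q)-C_i'(q+)\ \le\ c_i\ \le\ P(Q)-q\sigma_-(Q)-C_i'(q-).\tag{1}$$
*The right inequality alone implies that the objective is nondecreasing on $[0,q]$.*

*Proof.* The outer terms of (1) are the one-sided derivatives of $\varphi_i$, so (1) is necessary.

Let $q>0$ satisfy the right inequality. For $0<c'<c_i$, the quasiconcave function $z\mapsto\varphi_i(z;Q-q)-c'z$ has a positive left derivative at $q$, so it is nondecreasing on $[0,q]$. Now let $c'\uparrow c_i$. In the same way, the left inequality makes the objective nonincreasing on $[q,K_i]$. ■

Let $s_i(u,\sigma)$ be the largest maximizer of $uq-\sigma q^2/2-C_i(q)$ on $[0,K_i]$. It is nondecreasing in $u$ and nonincreasing in $\sigma\ge0$.

In $[0,K_i]$, the left inequality of (1) holds on an interval $[r_i^-,K_i]$ and the right one on an interval $[0,r_i^+]$, where
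$$r_i^-(Q,c_i)\le r_i^+(Q,c_i)=s_i\bigl(P(Q)-c_i,\ \sigma_-(Q)\bigr).$$
Put $G^\pm(Q,c)\equiv\sum_ir_i^\pm(Q,c_i)-Q$. By (1), both functions are nonincreasing in $c$. Moreover $G^+$ is upper and $G^-$ is lower semicontinuous in $(Q,c)$. Lemma 3 gives
$$Q\in J\text{ is an equilibrium total at }c\iff G^-(Q,c)\le0\le G^+(Q,c).\tag{2}$$

**Lemma 4** *Fix $i$ and $c_i>0$.*

*(i) If $q,q'$ are best replies to $y,y'$ and $y<y'$, then $q+y\le q'+y'$.*

*(ii) If $Q<Q'$ lie in $J$ and $q<Q$ satisfies (1), then $r_i^+(Q',c_i)\le q+Q'-Q$.*

*Proof.* (i) This is the argument of [13], [1]. Suppose that $q+y>q'+y'$, and let $d=y'-y$. Compare $q$ with $q'+d$ against $y$, and $q'$ with $q-d$ against $y'$. Adding the two inequalities gives
$$d\,[P(q+y)-P(q'+y')]\ \ge\ C_i(q)+C_i(q')-C_i(q'+d)-C_i(q-d)\ \ge\ 0.$$
Since $q>0$ is a best reply, $P(q+y)>0$. This contradicts (A1).

(ii) Otherwise $y\equiv(Q'-r_i^+(Q',c_i))^+$ is less than $Q-q$. By Lemma 3, the objective against $y$ is nondecreasing on $[0,Q'-y]$. So some best reply to $y$ gives a total of at least $Q'$. But $q$ is a best reply to $Q-q$ and gives the total $Q$, contrary to (i). ■

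## 3 The mean number of equilibrium prices

We begin with a version of Banach's indicatrix theorem for relations.

**Lemma 5** *Let $\Gamma\subset[0,\bar Q]\times(0,\bar p)$ and $V\ge0$. Suppose that $\sum_k(t_k'-t_k)\le V$ for every finite family of points $(Q_k,t_k),(Q_k',t_k')\in\Gamma$ with*
$$Q_1<Q_1'\le Q_2<Q_2'\le\cdots.$$
*Then $t\mapsto\#\{Q\mid(Q,t)\in\Gamma\}$ has upper integral at most $\bar p+2V$.*

*Proof.* Partition $[0,\bar Q]$ into finitely many intervals $I$. Let $T_I$ be the closed convex hull of the values $t$ that occur in $\Gamma$ above $I$.

Choose two points of $\Gamma$, possibly equal, above each $I$ with $T_I\ne\emptyset$. List them all by increasing $Q$, breaking ties by decreasing $t$. Along this list the rises of $t$ add up to at most $V$, so the falls add up to at most $\bar p+V$. Hence $\sum_I|T_I|\le\bar p+2V$.

As the mesh tends to zero, the lower limit of $\#\{I\mid t\in T_I\}$ is at least $\#\{Q\mid(Q,t)\in\Gamma\}$. Fatou's lemma completes the proof. ■

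We can now prove the first main theorem.

**Theorem 1** *Under (A1)–(A3), for every $c^0\in\mathbb R^n_+$,*
$$\frac1{\bar p}\int_0^{\bar p}N(c^0+t\mathbf 1)\,dt\ \le\ 40n+1 .$$

*Proof.* We absorb $c_i^0q$ into $C_i$, which preserves the assumptions. Let
$$m(z)\equiv\min_iC_i'(z-),\qquad z>0 .$$
This function is nonnegative, nondecreasing and left continuous. We shall charge each rise of the tax to a fall of $P$ or to a rise of $m$.

Let $q,q'$ be equilibria at taxes $t,t'$, with totals $Q<Q'$. Put
$$\Delta=Q'-Q,\qquad D=P(Q)-P(Q'),\qquad M=\max_iq_i'\ \ge\ Q'/n .$$
Condition (1) for the largest firm gives
$$P(Q')-M\sigma_-(Q')-m(M)\ \ge\ t'>0,\tag{3}$$
and in particular $m(M)\le\bar p$. We claim that
$$t'-t\ \le\ 4nD+8\Delta\,\frac{m(M)-m(M/2)}{M}.\tag{4}$$
Choose a firm $j$ with $q_j'-q_j\ge\Delta/n$.

*Case (a): $\Delta>M/4$.* At $q$, firm $j$ does not gain by adding $h=\Delta/n$ to its output. We have $P(Q+h)\ge P(Q')$, and (1) gives $C_j'(q_j'-)\le P(Q')-t'$. Hence
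$$h(P(Q')-t)\ \le\ q_jD+C_j(q_j+h)-C_j(q_j)\ \le\ MD+h(P(Q')-t').$$
So $t'-t\le nMD/\Delta\le4nD$.

*Case (b): $\Delta\le M/4$.* Now $Q>0$. Write $\sigma=\sigma_+(Q)$ and $\sigma'=\sigma_-(Q')$. Since $C_j'(q_j+)\le C_j'(q_j'-)$, condition (1) at the two equilibria gives
$$t'-t\ \le\ -D+q_j\sigma-q_j'\sigma'\ \le\ -D+M(\sigma-\sigma')^+.\tag{5}$$

To estimate $\sigma-\sigma'$, take a firm $l$ with $C_l'(M-)=m(M)$, and let $z\in[M/2,3M/4]$. Then $z+\Delta\le M\le K_l$ and $z\le Q$. By (3), the function $\varphi_l(\cdot\,;Q-z)$ has a positive left derivative at $z+\Delta$. By Lemma 1 it is concave on $[0,z+\Delta]$.

Its chord over $[z,z+\Delta]$ has slope $P(Q')-zD/\Delta-\gamma$, where $\gamma=(C_l(z+\Delta)-C_l(z))/\Delta$. Comparing this slope with the derivatives at the two ends, we obtain
$$z\,(\sigma-D/\Delta)\le D+\gamma-C_l'(z+),$$
$$(z+\Delta)(D/\Delta-\sigma')\le D+C_l'((z+\Delta)-)-\gamma .$$
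Both right sides are nonnegative. Therefore
$$\sigma-\sigma'\le\frac{2D+\delta(z)}z,\qquad \delta(z)\equiv C_l'((z+\Delta)-)-C_l'(z+).$$
By Fubini's theorem,
$$\int_{M/2}^{3M/4}\delta(z)\,dz\ \le\ \Delta\,\bigl[C_l'(M-)-C_l'((M/2)+)\bigr]\ \le\ \Delta\,[m(M)-m(M/2)].$$
Choose $z$ at which $\delta$ does not exceed its mean. Then (5) yields (4), with $3D$ in place of $4nD$.

It remains to add (4) over a family as in Lemma 5. Clearly $\sum_kD_k\le\bar p$. For fixed $z$, the condition $M_k/2\le z<M_k$ implies $Q_k'\le2nz$, so the corresponding $\Delta_k$ add up to at most $2nz$. Thus
$$\sum_k\Delta_k\frac{m(M_k)-m(M_k/2)}{M_k}
=\int_{(0,\max M_k)}\ \sum_{k:\ M_k/2\le z<M_k}\frac{\Delta_k}{M_k}\ dm(z)\ \le\ 2n\bar p .$$
Lemma 5 now applies with $V=20n\bar p$. ■

**Corollary 1** *$N(c)$ is finite for almost every $c\in(0,\infty)^n$, and its mean over $(0,\bar p)^n$ is at most $n(40n+1)$.*

*Proof.* Write $c=c^0+t\mathbf 1$ with $\min_ic_i^0=0$, and apply Fubini's theorem to each of the $n$ faces $\{c_i^0=0\}$. For $t\ge\bar p$ nobody produces. ■

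**Remark.** The exceptional set need not be empty. Let $n=2$, $C_i=0$ and $K_i=1$. Let $P=1+Q^{-2}$ on $[1/4,1/2]$, continued by its tangent lines and cut off at zero. Then $PP''\le2(P')^2$ where $P>0$. So marginal revenue is nonincreasing while it is positive and never becomes positive again, which gives (A3). By (1), every $Q\in[1/4,1/2]$ is the total of a symmetric equilibrium at $c=\mathbf 1$.

For individual costs we can find the exact constant. The key is to compare Cournot supply with the competitive supply
$$S(u)\equiv\sum_is_i(u_i,0).$$

**Lemma 6** *For $\varepsilon>0$ and $Q\in J$, let*
$$W_\varepsilon(Q)\equiv\Bigl|\Bigl\{u\in(0,P(Q))^n\ \Big|\ -\varepsilon\le\sum_is_i(u_i,\sigma_-(Q))-Q\le\varepsilon\Bigr\}\Bigr|.$$
*Then $\int_JW_\varepsilon(Q)\,dQ\le2\varepsilon\bar p^{\,n}$.*

*Proof.* Fix $Q$, and write $\pi=P(Q)$ and $\sigma=\sigma_-(Q)$. Let $\nu_i^\sigma$ be the image of Lebesgue measure on $(0,\pi)$ under $s_i(\cdot,\sigma)$. Let $\lambda_i$ be Lebesgue measure on $[0,s_i(\pi,0)]$. We first show that
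$$\nu_i^\sigma\le\nu_i^0+\sigma\lambda_i.\tag{6}$$

Put $a(0)=\pi$, and $a(z)=\pi-C_i'(z-)$ for $z>0$. Then $a$ is nonincreasing and $\nu_i^\sigma([z,\infty))=(a(z)-\sigma z)^+$. For $z<z'$, the mass $\nu_i^\sigma([z,z'))$ equals
$$\bigl[(a(z)-\sigma z)^+-(a(z')-\sigma z)^+\bigr]+\bigl[(a(z')-\sigma z)^+-(a(z')-\sigma z')^+\bigr].$$
By convexity of $x\mapsto x^+$, the first bracket is at most $a(z)^+-a(z')^+=\nu_i^0([z,z'))$. The second is at most $\sigma(z'-z)$. It vanishes unless $a(z')>0$, and in that case $z'\le s_i(\pi,0)$. This proves (6).

Split $\nu_i^\sigma$ into two measures, dominated by the two terms of (6). Expanding the product gives
$$\bigotimes_i\nu_i^\sigma\ \le\ \bigotimes_i\nu_i^0+\sigma\sum_j\lambda_j\otimes\bigotimes_{i\ne j}\nu_i^\sigma .\tag{7}$$
We evaluate (7) on the slab $-\varepsilon\le\sum q_i-Q\le\varepsilon$ and integrate over $Q$. The left side gives $\int_JW_\varepsilon$. For $|\tau|\le\varepsilon$, define
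$$U_\tau\equiv\{u\in(0,\bar p)^n\mid S(u)>\tau,\ \ P(S(u)-\tau)>\max_iu_i\}.$$

In the first term on the right, substitute $Q=S(u)-\tau$. This term contributes at most $\int_{-\varepsilon}^{\varepsilon}|U_\tau|\,d\tau$.

In the $j$-th term of the sum, use $\tau=\sum q_i-Q$ as a variable in place of $q_j$. We have $q_j\le s_j(\pi,0)$ and $s_i(u_i,\sigma)\le s_i(u_i,0)$. So the value of this term at $Q$ is at most $\sigma$ times the integral over $\tau$ of the $(n-1)$-dimensional measure of
$$\{u\mid u_j=P(Q),\ \ 0<u_i<u_j\ (i\ne j),\ \ S(u)-\tau\ge Q\}.$$
Such a point satisfies $P(S(u)-\tau)\le\max_iu_i$, so it lies outside $U_\tau$. Change variables by $u_j=P(Q)$, with $|du_j|=\sigma\,dQ$. The regions for different $j$ are disjoint, so the sum contributes at most $\int_{-\varepsilon}^{\varepsilon}(\bar p^{\,n}-|U_\tau|)\,d\tau$.

The two contributions add up to $2\varepsilon\bar p^{\,n}$. ■

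**Theorem 2** *Under (A1)–(A3),*
$$\frac1{\bar p^{\,n}}\int_{(0,\bar p)^n}N^+(c)\,dc\ \le\ 2n-1 .$$
*For no $n$ can the constant be lowered. Nor can the constant of Theorem 1 be lowered below $2n-1$.*

*Proof.* Fix $c$, and let $Q_1<\dots<Q_r$ be totals of equilibria in which all firms produce. Put $g(Q_k)=0$, and $g=G^+(\cdot,c)$ elsewhere on $[Q_1,Q_r]$.

Each output at $Q_1$ is less than $Q_1$. So Lemma 4(ii) gives $r_i^+(Q,c_i)<Q$ for $Q>Q_1$. Applying that lemma again and summing over the firms, we obtain
$$g(Q')-g(Q)\le(n-1)(Q'-Q),\qquad Q_1\le Q<Q'\le Q_r.\tag{8}$$

Let $\ell=\varepsilon/(n-1)$ be less than every $Q_{k+1}-Q_k$. Then each $(Q_k,Q_{k+1})$ contains an interval of length $\ell$ on which $|g|\le\varepsilon$. Indeed, if $g\ge-\varepsilon$ throughout $(Q_k,Q_{k+1})$, take $(Q_k,Q_k+\ell)$. Otherwise let $b$ be the supremum of the points there at which $g<-\varepsilon$. By (8), $Q_{k+1}\ge b+\ell$, and $-\varepsilon\le g\le0$ on $(b,b+\ell)$.

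Since $P>\max_ic_i$ on $[Q_1,Q_r)$, it follows that
$$N^+(c)-1\le\liminf_{\varepsilon\downarrow0}\frac{n-1}{\varepsilon}\,\bigl|\{Q\in J\mid P(Q)>\max_ic_i,\ -\varepsilon\le G^+(Q,c)\le\varepsilon\}\bigr|.$$
Integrate over $c$ and substitute $u_i=P(Q)-c_i$. Fatou's lemma and Lemma 6 bound the integral of the right side by $2(n-1)\bar p^{\,n}$. This proves the inequality.

For sharpness, let $C_i(q)=q^3/6$, $K_i=2$ and $P(0)=1$. For small $\delta>0$, let
$$-P'(Q)=\sigma(Q)\equiv\delta-(Q\bmod\delta)$$
until $P$ reaches zero. Where $P>0$, we have $\varphi_i''=-2\sigma$ between kinks, and $\varphi_i'$ jumps down at kinks. The objective is thus concave there. It is decreasing when the price reaches zero and afterwards. Hence (A3) holds.

Let $c$ range over a compact subcube of $(0,1)^n$, and let $Q\le2n$. With $u=P(Q)-c_i$,
$$s_i(u,\sigma)=\sqrt{2u+\sigma^2}-\sigma=\sqrt{2u}-\sigma+O(\delta^2)>0 .$$
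The function $\sum_i\sqrt{2(P(Q)-c_i)}-Q$ has slope $-1+O(\delta)$. Write its zero as $\zeta\delta$. For an integer $k\in(\zeta-n,\zeta)$,
$$G^+(k\delta,c)=(\zeta-k)\delta+O(\delta^2),\qquad G^-(k\delta,c)=(\zeta-k-n)\delta+O(\delta^2).$$

Suppose that $\zeta$ is at distance at least $\sqrt\delta$ from the integers. By (2), these $n$ kinks are equilibrium totals. Between two consecutive ones, $G^-=G^+$ passes continuously from negative to positive values. This gives $n-1$ more totals, so $N^+(c)\ge2n-1$.

The zero $\zeta\delta$ is a bi-Lipschitz function of $c_1$, uniformly in $\delta$. So the excluded vectors $c$ have measure $O(\sqrt\delta)$. The same holds along the diagonal $c=t\mathbf 1$. Let $\delta\downarrow0$ and then enlarge the subcube. ■

## 4 The role of quasiconcavity

Assumption (A3) cannot be omitted, even for finiteness almost everywhere.

**Example.** Let $n=2$, $K_i=1$, $C_i=0$, and $Q_k=2-2\cdot10^{-k}$ for $k\ge1$. Let $P(Q)=(4-Q)^+$ outside the intervals $(Q_k,Q_{k+1})$. Let $P$ have slope $-3/2$ on $[Q_k,Q_k+10^{-k}]$ and slope $-3/8$ on the rest of $[Q_k,Q_{k+1}]$. Then (A1) and (A2) hold, $P$ is Lipschitz, and $P(Q)\le4-Q$ on $[0,2]$.

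Take any $c\in(0.9,1)^2$ and $q_1=q_2=1-10^{-k}$. Then $1<P(Q_k)-c_i<1.3$. At larger feasible outputs, the marginal profit of firm $i$ is below $1.3-\frac32\cdot0.9<0$. At a smaller output $z$, its profit is at most $z(4-z-q_i-c_i)$. This bound increases on $[0,q_i]$ and is exact at $q_i$. So every $Q_k$ is an equilibrium total, and $N=\infty$ on an open set.

The example uses the capacities, which act as kinks of the costs. For smooth costs, no regularity of demand is needed.

**Theorem 3** *In place of (A1)–(A3), let $P:\mathbb R_+\to[0,\bar p]$ be any nonincreasing function vanishing beyond $\bar Q$. Let $K_i=\infty$, and let each $C_i$ be convex and nondecreasing, with $C_i(0)=0$ and a $\kappa$-Lipschitz derivative. Then, with an upper integral,*
$$\frac1{\bar p}\int_0^{\bar p}N(t\mathbf 1)\,dt\ \le\ 1+2\Bigl(1-\frac1n\Bigr)\Bigl(1+\frac{\kappa\bar Q}{\bar p}\Bigr).$$
*For constant marginal costs the bound is $3-2/n$, which is best possible.*

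*Proof.* Equilibrium totals lie in $[0,\bar Q]$. Take $q,q',\Delta,D$ and $j$ as in the proof of Theorem 1. Extend $C_j$ to negative arguments with slope $C_j'(0)$, and put
$$\psi(z)\equiv zD+C_j(z+\Delta)-C_j(z).$$
This function is nondecreasing and $(D+\kappa\Delta)$-Lipschitz. Firm $j$ does not gain by adding $\Delta$ at $q$ or by subtracting $\Delta$ at $q'$. That is,
$$\Delta(P(Q')-t)\le\psi(q_j),\qquad \Delta(P(Q')-t')\ge\psi(q_j'-\Delta).$$
The second inequality also holds if $q_j'<\Delta$. For then $P(Q)-t'\ge C_j(q_j')/q_j'\ge C_j'(0)$, so the formal profit of the negative output $q_j'-\Delta$ is nonpositive.

Since $q_j-(q_j'-\Delta)\le(1-1/n)\Delta$, we obtain $t'-t\le(1-1/n)(D+\kappa\Delta)$. Lemma 5 gives the bound.

For sharpness, let $C_i=0$ and $\bar p=1$. Fix $0<\lambda<1-1/n$ and $0<\pi_0<1$. For a large integer $k$, put
$$\delta=(1-\pi_0)/k,\qquad \tau(\pi)=\delta+\lambda\,((1-\pi)\bmod\delta).$$
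Solve $dZ/d\pi=-Z/[n(\pi-\tau(\pi))]$ on $[\pi_0,1]$ with $Z(1)=1$. Let $P$ equal $1$ on $[0,1]$, the inverse of $Z$ on $[1,Z(\pi_0)]$, and $0$ beyond. On the middle interval, $\sigma=-P'$ tends uniformly to $nZ^{-n-1}$ as $k\to\infty$.

Let $1<Q<Z(\pi_0)$, and let $t$ lie between the one-sided limits of $\tau$ at $P(Q)$. Alternatively, let $Q=1$ and $\delta<t<1$. If each rival produces $Q/n$, a firm's marginal profit at a total $Z$ in the middle interval is
$$\tau(P(Z))-t-(1-1/n)(Z-Q)\sigma(Z).\tag{9}$$
By the definition of $\tau$,
$$\operatorname{sgn}(Z-Q)\,\bigl(\tau(P(Z))-t\bigr)\le\min\{\delta,\ \lambda|P(Z)-P(Q)|\}.$$
Use the second bound when $|Z-Q|$ is below a small fixed number, and the first otherwise. For large $k$, it follows that (9) has the sign of $Q-Z$. Profit increases below the middle interval and is negative beyond it. So $Q$ is an equilibrium total at $t$.

Thus $N(t\mathbf 1)\ge1$ on $(\delta,1)$ and $N(t\mathbf 1)\ge2k$ on $(\delta,\delta+\lambda\delta)$. The lower limit of the integral is at least $1+2\lambda(1-\pi_0)$, which is arbitrarily close to $3-2/n$. ■

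## 5 Economics application: sensitivity of prices

We return to (A1)–(A3). We use one further result: a real function on an open box that is nondecreasing in every variable, or nonincreasing in every variable, is Fréchet differentiable almost everywhere (Chabrillac and Crouzeix [5]).

**Theorem 4** *Under (A1)–(A3), the following hold for almost every $c\in(0,\infty)^n$.*

*(a) The equilibrium prices $p_1>\dots>p_N$ are finite and odd in number.*

*(b) There are $v_1,\dots,v_N\in\mathbb R^n$ such that the set of equilibrium prices at $c+h$ is at Hausdorff distance $o(\|h\|)$ from $\{p_k+\langle v_k,h\rangle\mid1\le k\le N\}$. One has $v_k\ge0$ for odd $k$ and $v_k\le0$ for even $k$.*

*(c) If the total belonging to $p_k$ is a kink of $P$, then $p_k$ remains an equilibrium price, and the only one near $p_k$, for all costs near $c$. Otherwise the equilibrium with price $p_k$ is unique.*

*Proof.* For rational $a<b$ in $J$, consider the compact sets
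$$A(c)=\{Z\in[a,b]\mid G^+(Z,c)\ge0\},\qquad B(c)=\{Z\in[a,b]\mid G^-(Z,c)\le0\}.$$
As $c$ increases, $A(c)$ shrinks and $B(c)$ grows. With $\max\emptyset=a$ and $\min\emptyset=b$, the following functions of $c$ are therefore monotone:

- $P(\max A)$, $P(\min A)$, $P(\max B)$ and $P(\min B)$;
- the indicators of $A\ne\emptyset$ and of $B\ne\emptyset$;
- for each kink $Q$, the indicators of $G^+(Q,c)\ge0$ and of $G^-(Q,c)\le0$.

Fix $c$ at which all these countably many functions are differentiable and $N(c)<\infty$. Each indicator is then constant near $c$. If $\min_i(c_i+C_i'(0+))>\bar p$, nobody produces at costs near $c$, and there is nothing to prove. Equality holds only on a null set. So we assume that $c_i+C_i'(0+)<\bar p$ for some $i$.

We need one observation. Let $Q\in J$ and $\eta>0$. Then
$$G^+(Q,c+\eta\mathbf 1)\ge0\ \Longrightarrow\ G^-(Z,c')>0\ \text{ for }Z<Q,\ (Z,c')\text{ near }(Q,c).\tag{10}$$
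Indeed, $q_j=r_j^+(Q,c_j+\eta)$ satisfies the right inequality of (1) with slack $\eta$. Since $\sigma_+(Z)\to\sigma_-(Q)$ as $Z\uparrow Q$, the left inequality fails at $(Z,c')$ for all outputs below $q_j$. So $r_j^-(Z,c_j')\ge q_j$, and $G^-(Z,c')\ge Q-Z$. Symmetrically, for $\eta<\min_jc_j$,
$$G^-(Q,c-\eta\mathbf 1)\le0\ \Longrightarrow\ G^+(Z,c')<0\ \text{ for }Z>Q,\ (Z,c')\text{ near }(Q,c).\tag{11}$$

(a) Call $Z\in J$ *positive* if $G^-(Z,c)>0$, and *negative* if $G^+(Z,c)<0$. These are disjoint open conditions. By (2), the sign is constant on each interval into which the equilibrium totals divide $J$.

The best replies of firm $i$ to $0$ are bounded below by some $\beta>0$. Lemmas 3 and 4(i) then give $r_i^-(Z,c_i)>Z$ for $Z<\beta$, so small $Z$ are positive. Points near the right end of $J$ are negative, because either all $r_j^+$ vanish there or $Z>\sum_jK_j$.

Isolate an equilibrium total $Q$ inside a rational interval $[a,b]$. Suppose that both sides of $Q$ are negative. Then $A(c)=\{Q\}$. For small $\eta$, the set $A(c+\eta\mathbf 1)$ is nonempty, so it also equals $\{Q\}$. This contradicts (10). Likewise (11) excludes two positive sides. Thus the sign changes at every equilibrium total, and $N$ is odd.

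(b) Let $Q$ belong to $p_k$ with $k$ odd. Then $a$ is positive and $b$ is negative, at $c$ and at all $c'$ near $c$. So $(a,b)$ contains an equilibrium total $Q'$ at $c'$, and every such total satisfies
$$P(\max A(c'))\le P(Q')\le P(\min B(c')).$$
The two bounds are nondecreasing in $c'$. At $c$ they are differentiable and equal to $p_k$. Since they are ordered near $c$, they have the same gradient $v_k\ge0$.

For even $k$, use $P(\max B)$ and $P(\min A)$, which are nonincreasing. The equilibrium correspondence has a closed graph and bounded values, so no other totals occur near $c$.

(c) If $Q$ is a kink, (2) holds at $Q$ for all costs near $c$. Then (10) and (11) exclude other totals near $Q$.

If $Q$ is not a kink, (1) says that $q_i$ maximizes $(P(Q)-c_i)q-\sigma q^2/2-C_i(q)$, where $\sigma=-P'(Q)$. The maximizer is unique unless $\sigma=0$ and $P(Q)-c_i$ is the slope of a linear piece of $C_i$. Two equilibria with the same total differ for at least two firms $i,j$. So $c_i-c_j$ would lie in a fixed countable set, and such $c$ form a null set. ■

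**Remark.** Part (c) gives a precise form, for Cournot markets, to the suggestion in [17] that nonsmoothness stabilizes a solution. For almost all costs, outputs can be indeterminate at a given price only when that price is completely rigid.

## 6 Conclusion

In a Cournot market with convex costs, quasiconcavity of the firms' programs gives more than existence. It bounds the mean number of equilibrium prices independently of demand and costs, and it makes these prices differentiable in almost every cost vector, although the data need not be differentiable. The constants $2n-1$ and $3-2/n$ are exact. The best constant in Theorem 1 lies between $2n-1$ and $40n+1$ and is not determined here. Increasing returns and differentiated products are left open.

## References

[1] Amir, R. and Lambson, V.E., 2000, On the effects of entry in Cournot markets. *Review of Economic Studies*, **67**, 235–254.

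[2] Arrow, K.J. and Enthoven, A.C., 1961, Quasi-concave programming. *Econometrica*, **29**, 779–800.

[3] Balasko, Y., 1979, Economies with a finite but large number of equilibria. *Journal of Mathematical Economics*, **6**, 145–147.

[4] Banach, S., 1925, Sur les lignes rectifiables et les surfaces dont l'aire est finie. *Fundamenta Mathematicae*, **7**, 225–236.

[5] Chabrillac, Y. and Crouzeix, J.-P., 1987, Continuity and differentiability properties of monotone real functions of several real variables. *Mathematical Programming Study*, **30**, 1–16.

[6] Debreu, G., 1970, Economies with a finite set of equilibria. *Econometrica*, **38**, 387–392.

[7] Ewerhart, C., 2014, Cournot games with biconcave demand. *Games and Economic Behavior*, **85**, 37–47.

[8] Gaudet, G. and Salant, S.W., 1991, Uniqueness of Cournot equilibrium: new results from old methods. *Review of Economic Studies*, **58**, 399–404.

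[9] Kac, M., 1943, On the average number of real roots of a random algebraic equation. *Bulletin of the American Mathematical Society*, **49**, 314–320.

[10] Kolstad, C.D. and Mathiesen, L., 1987, Necessary and sufficient conditions for uniqueness of a Cournot equilibrium. *Review of Economic Studies*, **54**, 681–690.

[11] McLennan, A., 2005, The expected number of Nash equilibria of a normal form game. *Econometrica*, **73**, 141–174.

[12] Páscoa, M.R. and Werlang, S.R.C., 1999, Determinacy of equilibria in nonsmooth economies. *Journal of Mathematical Economics*, **32**, 289–302.

[13] Roberts, J. and Sonnenschein, H., 1976, On the existence of Cournot equilibrium without concave profit functions. *Journal of Economic Theory*, **13**, 112–117.

[14] Selten, R., 1970, *Preispolitik der Mehrproduktenunternehmung in der statischen Theorie* (Berlin: Springer).

[15] Sweezy, P.M., 1939, Demand under conditions of oligopoly. *Journal of Political Economy*, **47**, 568–573.

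[16] Szidarovszky, F. and Yakowitz, S., 1982, Contributions to Cournot oligopoly theory. *Journal of Economic Theory*, **28**, 51–70.

[17] Tanaka, Y., 2006, Nonsmooth quasiconcave programming. *Discussion Paper, Series A*, No. 2006-166 (Sapporo: Hokkaido University).
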